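\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ec}{E_{\rm c}}
\newcommand{\Eq}{E_{\rm q}}
\newcommand{\Ens}{E_{\rm ns}}
\newcommand{\Eone}{E_{\rightarrow}}
\newcommand{\Etwo}{E_{\leftrightarrow}}

\begin{document}

\title{Two-User Multiple-Access Channel with Independent Sources: Bounded
Entanglement Multiplies the Error Exponent by up to $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In message-dependent random coding for the multiple-access channel, each user
chooses an input distribution from the class of its own message, without knowing
the class of the other. This paper determines how much the best error exponent
can grow when the two choices are coordinated. We consider two independent
discrete memoryless sources and a discrete memoryless channel used asymptotically
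once per source letter. An ideal device receives the two class indices and returns
a symbol to each encoder; the numbers of classes and symbols are subexponential in
the block length $n$. The supremum, over sources and channels, of the ratio of
assisted to unassisted reliability functions is $3/2$ for quantum devices, $2$ for
non-signalling or one-way devices, and $3$ for arbitrary devices. The bound $3/2$
also holds for arbitrary measurements on entangled states of local dimension $d$
with $d\log d=o(n)$. On channels with large alphabets, the three constants are
respectively approached with an amount of entanglement independent of $n$, one bit
of communication per block, and one bit in each direction. There is no gain when
both sources are uniform. In an example, two entangled qubit pairs per block raise
the exponent by more than $24\%$ over that of any unassisted code.
\end{abstract}

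\section{Introduction}

In point-to-point communication, the exponent of joint source-channel coding can
be up to twice that of separate coding \cite{zhong}. Gallager's exponent
\cite{gallager} is improved by letting the input distribution depend on the type
of the source message \cite{csiszar}, and two classes of messages are enough to
obtain this improvement \cite{tauste}.

For the multiple-access channel (MAC) with independent sources, Rezazadeh,
Font-Segura, Martinez and Guill\'en i F\`abregas \cite{rfmg} split the messages of
each user into two classes by a probability threshold; see \cite{multiclass} for
more classes and correlated sources. Their exponent is a minimum over \emph{pairs}
of classes, although each user selects its input distribution knowing only its own
class. Farkas and K\'oi \cite{farkas} allowed the encoders to exchange their
source types, and derived an achievable exponent at least as large as the one they
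obtained without the exchange. This compares two lower bounds. We are not aware of
an earlier proof that the reliability function itself changes.

The minimum over pairs of classes in \cite{rfmg} has the form of a nonlocal game.
The classes are the questions, the input distributions are the answers, and the
game is played once per block. It is then natural to ask whether entanglement
helps in this game, and by how much. Entangled transmitters are known to enlarge
the capacity region of some classical MACs \cite{leditzky,notzel,pereg}, and so
are non-signalling correlations \cite{fawzi,yao}. There the assistance may grow
with the block length; in \cite{leditzky}, a game is played at every channel use.
A few bits from a facilitator who sees both messages can improve the maximal-error
capacity \cite{noorzad} and the second-order rate \cite{kosut}. Here we study the
exponent of the average error probability.

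This work finds the largest possible gain exactly. It is a factor $3/2$ for
quantum coordination of the classes, $2$ for non-signalling or one-way
coordination, and $3$ for two-way coordination, which includes the model of
\cite{farkas}. The comparison is with all unassisted codes, even though their
reliability function is unknown in general. The constant $3/2$ arises because a
game that only entangled players can always win needs three questions per player,
a theorem of Gisin, M\'ethot and Scarani \cite{gisin}.

\section{System Model}

\subsection{Definitions and Notation}

Alphabets are finite, logarithms are to base $2$, and sequences are written in
bold. User $\nu=1,2$ observes a message $\bm u_\nu\in\mathcal U_\nu^n$ from a
memoryless source $P_{U_\nu}$ of full support, with $|\mathcal U_\nu|\ge2$. The
sources are independent. We write $D_\nu=D(\mathrm{Unif}\,\|\,P_{U_\nu})$, where
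$\mathrm{Unif}$ is the uniform distribution on $\mathcal U_\nu$.

The users send codewords $\bm x_1,\bm x_2$ of length $n'$ over a memoryless MAC
$W(y|x_1,x_2)$. Following the convention of \cite{tauste}, only the limit of the
ratio of lengths is fixed, here $n'/n\to1$. The decoder estimates
$(\bm u_1,\bm u_2)$ from the channel output alone, with error probability
$\epsilon_n$. A sequence of codes achieves the exponent $E$ if
\begin{equation}
\liminf_{n\to\infty}-\frac1n\log\epsilon_n\ge E .
\end{equation}

A code is \emph{unassisted} if each $\bm x_\nu$ is a function of $\bm u_\nu$. The
reliability function $\Ec$ is the supremum of the exponents achieved by such
codes. Private or shared randomness does not increase $\Ec$, since its best
realization can be fixed. In particular, $\Ec$ bounds the exponent of every
message-dependent ensemble from above.

\subsection{Coordinated Message-Dependent Coding}

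Let each message set be partitioned into at most $S_n$ classes, where
$\log S_n=o(n)$. User $\nu$ feeds the class index $i_\nu$ of its message into a
\emph{box}, i.e., a conditional distribution $\Gamma(z_1,z_2|i_1,i_2)$. It
receives a symbol $z_\nu$, which takes at most $S_n$ values, and sends a codeword
$\bm x_\nu(\bm u_\nu,z_\nu)$. The partitions and the box are part of the code. We
define four reliability functions according to the assistance allowed.

\begin{enumerate}
\item \emph{Quantum}, $\Eq$. The box has the form
\begin{equation}
\Gamma(z_1,z_2|i_1,i_2)=
\bigl\langle\psi,(A^{i_1}_{z_1}\otimes B^{i_2}_{z_2})\psi\bigr\rangle
\label{eq:qbox}
\end{equation}
for a unit vector $\psi$ of any dimension and positive operator-valued measurements
$\{A^{i_1}_z\}_z$ and $\{B^{i_2}_z\}_z$. We also admit a second kind of quantum
code, without classes. The users share a state
$\psi\in\mathbb C^d\otimes\mathbb C^d$ with $d\log d=o(n)$, and each obtains its
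codeword from a measurement that depends on its whole message. Mixed states are
not needed, as $\epsilon_n$ is linear in the state.
\item \emph{Non-signalling}, $\Ens$. The law of $z_1$ does not depend on $i_2$,
and the law of $z_2$ does not depend on $i_1$.
\item \emph{One-way}, $\Eone$. The law of $z_1$ does not depend on $i_2$. This
includes sending $o(n)$ bits from user~1 to user~2.
\item \emph{Two-way}, $\Etwo$. The box is arbitrary, which includes the exchange
of types in \cite{farkas}. In place of a box, we also admit a deterministic
interactive conference \cite{willems} with at most $S_n$ possible transcripts.
\end{enumerate}
In all cases, $\Phi(\bm x_1,\bm x_2|\bm u_1,\bm u_2)$ denotes the resulting law of
the codewords given the messages.

\subsection{Nonlocal Games}
\label{sec:base}

We use two known games, which we call the \emph{base games}. Their questions are
$i_1,i_2\in\{0,\dots,k\}$.

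For $k=1$, the answers are bits, and the players win if $z_1\oplus z_2=i_1i_2$.
The Popescu--Rohrlich (PR) box, which returns a uniformly chosen winning pair, is
non-signalling \cite{pr}.

For $k=2$, we take the Mermin--Peres magic square game. Player~1 answers three bits
of even parity and player~2 answers three bits of odd parity. They win if bit $i_2$
of the first answer equals bit $i_1$ of the second. A quantum box using two ebits,
i.e., two maximally entangled qubit pairs, wins with probability one \cite{bbt}.

In neither game does a pair of functions $z_1(i_1)$, $z_2(i_2)$ win on all pairs
of questions.

\section{Main Results}

For $*\in\{{\rm q},{\rm ns},\rightarrow,\leftrightarrow\}$, let $G_*$ be the
supremum of $E_*/\Ec$ over all pairs of sources and all MACs with $0<\Ec<\infty$.

\begin{proposition}
\label{prop:main}
For the two-user MAC with independent sources,
\begin{equation}
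G_{\rm q}=\frac32,\qquad G_{\rm ns}=G_{\rightarrow}=2,\qquad
G_{\leftrightarrow}=3.
\end{equation}
Each supremum is approached by codes with $n'=n$ and a box that does not depend on
$n$. For $G_{\rm q}$ and $G_{\rm ns}$, the box uses a finite number of ebits or PR
boxes, respectively, and this number depends only on the desired accuracy. For
$G_\rightarrow$ it conveys one bit, and for $G_\leftrightarrow$ one bit in each
direction.
\end{proposition}
\begin{IEEEproof}
The lower bounds are derived in Sec.~\ref{sec:lower} and the upper bounds in
Sec.~\ref{sec:upper}.
\end{IEEEproof}

\subsection{A Lower Bound for the Gain}
\label{sec:lower}

We first reduce the problem to a finite one. A \emph{level game} consists of an
integer $N\ge1$, finite sets of \emph{headers} $\mathcal H_1,\mathcal H_2$, levels
$s_\nu:\mathcal H_\nu\to\{0,\dots,N\}$, and a reward
$a:\mathcal H_1\times\mathcal H_2\to\{0,\dots,N\}$. A pair of headers \emph{meets
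the target} $V$ at $(r_1,r_2)\in\{0,\dots,N\}^2$ if
\begin{equation}
s_1(h_1)\ge r_1,\qquad s_2(h_2)\ge r_2,\qquad r_1+r_2+a(h_1,h_2)\ge V.
\label{eq:meet}
\end{equation}
One should read $r_\nu$ as the exponent of the probability of a class and $h_\nu$
as an input distribution. The level gives the largest class that this distribution
can carry, and the reward is the channel exponent of a pair of distributions.

A box with inputs $(r_1,r_2)$ and outputs $(h_1,h_2)$ \emph{attains} $V$ if
\eqref{eq:meet} holds with probability one for all inputs. For an integer
$0\le T<N$, the game is \emph{classically bounded by} $T$ if no pair of maps
$h_\nu:\{0,\dots,T\}\to\mathcal H_\nu$ is such that $(h_1(r_1),h_2(r_2))$ meets the
target $T+1$ at every $(r_1,r_2)$ with $r_1+r_2\le T$.

\begin{proposition}
\label{prop:embed}
Fix a level game and let $K=\log(|\mathcal H_1||\mathcal H_2|)$. For every integer
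$L>9(N+1)^2+K$, there exist two sources and a MAC with the following properties.
\begin{enumerate}
\item If a box attains $V\le N$, then codes with $n'=n$ that use this box once per
block achieve the exponent
\begin{equation}
L(V-2)-3(N+1).\label{eq:ach}
\end{equation}
\item If the game is classically bounded by $T$, then
\begin{equation}
\Ec\le LT+4.\label{eq:conv}
\end{equation}
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:embed}.
\end{IEEEproof}

The idea of a channel that tests the winning condition of a game comes from
\cite{quek,leditzky,notzel}. Here the question is a large-deviation property of the
whole message, so that one answer serves all $n$ channel uses. The codes achieving
\eqref{eq:ach} use threshold classes and i.i.d.\ codewords, as in \cite{rfmg}, with
the input distributions selected by the box. The bound \eqref{eq:conv} covers all
unassisted codes, including those that time-share between strategies.

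\begin{proposition}
\label{prop:games}
Let $g\ge2$ be an integer.
\begin{enumerate}
\item For $k=1,2$, there is a level game with $N=(k+1)g-1$ that is classically
bounded by $kg$, and in which $N$ is attained with finitely many PR boxes if $k=1$,
or finitely many ebits if $k=2$.
\item There is a level game with $N=3g$ that is classically bounded by $g$, in which
$2g$ is attained with one bit from user~1 to user~2, and $3g$ is attained with one
bit in each direction.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:games}.
\end{IEEEproof}

Apply Proposition~\ref{prop:embed} to these games. Then $\Ec$ is finite by
\eqref{eq:conv}. For large $g$ and $L$ it is also positive, by \eqref{eq:ach} and
Proposition~\ref{prop:upper} below. Letting $L\to\infty$ gives $G_*\ge(V-2)/T$,
that is,
\begin{equation}
G_{\rm q}\ge\frac{3g-3}{2g},\quad G_{\rm ns}\ge\frac{2g-3}{g},\quad
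G_\rightarrow\ge\frac{2g-2}{g},\quad G_\leftrightarrow\ge\frac{3g-2}{g}.
\end{equation}
The lower bounds in Proposition~\ref{prop:main} follow as $g\to\infty$. In the last
two cases, each transmitted bit indicates whether
$P^n_{U_\nu}(\bm u_\nu)\ge\gamma^n$ for a fixed $\gamma$. The two-class partition
of \cite{rfmg} therefore suffices to approach the factors $2$ and $3$.

\subsection{An Upper Bound for the Gain}
\label{sec:upper}

The next result bounds the gain for each system, and implies the upper bounds in
Proposition~\ref{prop:main}.

\begin{proposition}
\label{prop:upper}
For all independent sources $P_{U_1},P_{U_2}$ and every MAC $W$,
\begin{align}
\Eq&\le\Ec+\tfrac12\min\{\Ec,D_1,D_2\},\label{eq:uq}\\
\Ens&\le\Ec+\min\{\Ec,D_1,D_2\},\label{eq:uns}\\
\Eone&\le\Ec+\min\{\Ec,D_1\},\label{eq:uone}\\
\Etwo&\le\Ec+\min\{\Ec,D_1\}+\min\{\Ec,D_2\}.\label{eq:utwo}
\end{align}
\end{proposition}
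\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The proof turns an assisted code into an unassisted one. A one-way box can be
removed if user~1 only ever asks one question, and a quantum box can be removed if
user~1 only ever asks two. When aiming at an exponent $t$, user~1 may discard a set
of messages of probability about $2^{-nt}$. It can route the rest through $k$
classes at a cost $t/k$ in exponent, which gives the factor $1+1/k$. For $k=1$ and
for \eqref{eq:utwo}, this balance is analogous to the comparison of joint and
separate coding in \cite{zhong}. For $k=2$, it is related to the multi-class
schemes of \cite{bocharova}.

We note that the gain is specific to source-channel coding. It vanishes when both
sources are uniform, and one uniform source is enough to remove the quantum and
non-signalling gains. The gain also requires an essentially noiseless device. If
all entries of $\Gamma$ are at least $2^{-o(n)}$, its outputs can be replaced by
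constants without loss in exponent. We do not know whether \eqref{eq:uq} extends to
measurements that depend on the whole message under the sole condition
$\log d=o(n)$.

\subsection{Numerical Example}

A single copy of a base game already gives a gain. Let $N=(2k+1)g$ for an integer
$g\ge1$. A header is a pair $(i,z)$ of a question and an answer. Its level is
$(i+1)g-1$ if $i<k$, and $N$ if $i=k$. The reward is $(2k+1-i_1-i_2)g$ if the
answers win on $(i_1,i_2)$, and zero otherwise. Feeding
$i_\nu=\min\{\lfloor r_\nu/g\rfloor,k\}$ into the box of Sec.~\ref{sec:base}
attains $V=N$.

This game is classically bounded by $T=2kg$. Indeed, suppose that two maps meet the
target $T+1$ at all points $(j_1g,j_2g)$ with $0\le j_1,j_2\le k$. The level
conditions give $i_\nu\ge j_\nu$. The reward condition gives winning answers and
$i_1+i_2\le j_1+j_2$. Hence $i_\nu=j_\nu$, and the maps win the base game on all
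questions, which is impossible.

Table~\ref{tab:ex} evaluates Proposition~\ref{prop:embed} for these two games and
for the game in part 2 of Proposition~\ref{prop:games}. The exponents are large
because the alphabets are very large; we have not tried to reduce them.

\begin{table}[!t]
\centering
\caption{Bounds \eqref{eq:ach} and \eqref{eq:conv} for $g=100$ and $L=10^7$.}
\label{tab:ex}
\begin{tabular}{lcccc}
\toprule
Assistance per block&$(N,V,T)$&Achieved exponent&Upper bound on $\Ec$&Ratio\\
\midrule
Two ebits&$(500,500,400)$&$498L-1503$&$400L+4$&$>1.24$\\
One PR box&$(300,300,200)$&$298L-903$&$200L+4$&$>1.48$\\
One bit&$(300,200,100)$&$198L-903$&$100L+4$&$>1.97$\\
One bit each way&$(300,300,100)$&$298L-903$&$100L+4$&$>2.97$\\
\bottomrule
\end{tabular}
\end{table}

\appendices

\section{Proof of Proposition \ref{prop:embed}}
\label{app:embed}

\subsection{Sources and Channel}

For $j,a\in\{0,\dots,N\}$, define
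\begin{equation}
M=L^{3N+5},\qquad \ell_j=M-L^{N+2-j},\qquad \Delta_a=L^{3N+3-2a}.
\label{eq:scales}
\end{equation}
The assumption on $L$ implies
\begin{equation}
2NL+K+1\le L^2,\qquad \ell_j+NL\le M,\qquad L^{N+3}\le\Delta_a\le\frac{M}{2L}.
\label{eq:ineq}
\end{equation}

Both sources have the same distribution $P_U$. For each $j=0,\dots,N$, there are
$2^{\ell_j-Lj}$ letters of \emph{level} $j$, each with probability
\begin{equation}
\gamma_j=\frac{2^{-\ell_j}}{Z},\qquad Z=\sum_{i=0}^N2^{-Li}\in[1,2].
\end{equation}
Thus a letter has level $j$ with probability $2^{-Lj}/Z$.

A channel input is $x_\nu=(h_\nu,v_\nu)$, with a header $h_\nu\in\mathcal H_\nu$ and
a \emph{payload} $v_\nu\in\{0,1\}^{2M}$. Write $a=a(h_1,h_2)$ and
$s_\nu=s_\nu(h_\nu)$. The channel draws a state $\sigma$, which is $0$ with
probability $\frac132^{-La}$ and is otherwise equally likely to be $1$ or $2$. The
output consists of $(h_1,h_2,\sigma)$ and the following payload bits.
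\begin{itemize}
\item If $\sigma=1$: the first $\ell_{s_1}+NL$ bits of $v_1$ and the first
$M+2L\Delta_a$ bits of $v_2$.
\item If $\sigma=2$: the first $\ell_{s_2}+NL$ bits of $v_2$ and the first
$M+2L\Delta_a$ bits of $v_1$.
\item If $\sigma=0$: the first $M-\Delta_a$ bits of each payload, and the bitwise
modulo-2 sum of their next $\Delta_a$ bits.
\end{itemize}
States $1$ and $2$ limit the individual rates and enforce the level conditions in
\eqref{eq:meet}. State $0$ limits the sum rate and enforces the reward condition.
The geometric scales in \eqref{eq:scales} prevent good channel uses from
compensating for bad ones under time sharing.

\subsection{Achievable Exponent}

Let the class of a message $\bm u$ be the least $r$ such that
$P_U^n(\bm u)\ge\gamma_r^n$, and let $\mathcal A^r$ be the set of messages of class
$r\in\{0,\dots,N\}$. Suppose that $r\ge1$ and that $\bm u\in\mathcal A^r$ has
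letters of levels $j_1,\dots,j_n$. Then $\frac1n\sum_t\ell_{j_t}>\ell_{r-1}$. Since
$\ell_j$ is increasing and concave in $j$, we have $\frac1n\sum_tj_t>r-1$. Each
sequence of levels has probability at most $2^{-L\sum_tj_t}$, so that
\begin{equation}
P_U^n(\mathcal A^r)\le(N+1)^n\,2^{-nL(r-1)}.\label{eq:classprob}
\end{equation}
This bound is trivially true for $r=0$.

Assign to every message of each user $n$ independent uniform payloads. The users
feed their classes $r_1,r_2$ into the box and repeat the resulting headers in all
$n$ channel uses. The decoder reads the headers and looks for the unique pair
$(\hat{\bm u}_1,\hat{\bm u}_2)$ whose payloads agree with the output and which
satisfies $P_U^n(\hat{\bm u}_\nu)\ge\gamma_{s_\nu}^n$ for $\nu=1,2$. The true pair
qualifies because $s_\nu\ge r_\nu$. The number of candidates for user $\nu$ is at
most $\gamma_{s_\nu}^{-n}\le2^{n(\ell_{s_\nu}+1)}\le2^{nM}$.

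We condition on the messages and the headers. The states are then independent of
the payloads. Let $\tau\in\{\{1\},\{2\},\{1,2\}\}$ be the set of users whose
messages are wrong in a competing pair.

Consider first $\tau=\{\nu\}$. In every state, the output and the other user's
payload determine the first $\ell_{s_\nu}+NL$ bits of $v_\nu$. By the union bound,
this type of error has probability at most $2^{-n(NL-1)}$.

Next, consider $\tau=\{1,2\}$. The payload bits in the output are a linear function
of $(v_1,v_2)$. Its rank is $2M-\Delta_a$ in state $0$. In the other states, the
rank is at least
\begin{equation}
\ell_0+M+2L\Delta_a\ge(2M-\Delta_a)+2L\Delta_a .
\end{equation}
If at least $n/L$ states are nonzero, the total rank is at least $n(2M+\Delta_a)$.
The union bound over at most $2^{2nM}$ pairs then gives an error probability of at
most $2^{-n\Delta_a}\le2^{-nNL}$. The probability that fewer than $n/L$ states are
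nonzero is at most
\begin{equation}
2^n\,2^{-La\,n(1-1/L)}\le2^{n(N+1)}\,2^{-nL(V-r_1-r_2)},\label{eq:outage}
\end{equation}
where we used $V-r_1-r_2\le a\le N$.

Averaging over the classes with \eqref{eq:classprob} and \eqref{eq:outage}, the
error probability of the ensemble satisfies
\begin{equation}
\bar\epsilon_n\le3\cdot2^{-n(NL-1)}+(N+1)^{2n+2}\,2^{n(N+1)}\,2^{-nL(V-2)}.
\end{equation}
Some choice of payloads does at least as well. Since $V\le N$ and
$\log(N+1)\le N+1$, we obtain \eqref{eq:ach}.

\subsection{Converse for Unassisted Codes}

We change the channel, as in the sphere-packing argument of \cite{haroutunian}, and
then extract a strategy for the level game from the code. Suppose that a sequence of
unassisted codes achieves an exponent greater than $LT+4$. Let $\mathcal L_r$ be the
set of messages all of whose letters have level $r$. These messages are
equiprobable, and
\begin{equation}
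|\mathcal L_r|=2^{n(\ell_r-Lr)},\qquad P_U^n(\mathcal L_r)\ge2^{-n(Lr+1)}.
\end{equation}
Draw independently a uniform message $\bm U_{\nu,r}\in\mathcal L_r$ for each
$\nu=1,2$ and $r=0,\dots,T$, and one uniform position $J\in\{1,\dots,n'\}$. Let
$\hat h_\nu(r)$ be the header in position $J$ of the codeword of $\bm U_{\nu,r}$.
We show that these random maps meet the target $T+1$ with positive probability.

Fix $(r_1,r_2)$ with $b=T-r_1-r_2\ge0$. We obtain three deterministic channels by
forcing the state in every channel use according to one of the following rules:
\begin{enumerate}
\item[(i)] $\sigma=1$;
\item[(ii)] $\sigma=2$;
\item[(iii)] $\sigma=0$ if $a(h_1,h_2)\le b$, and $\sigma=1$ otherwise.
\end{enumerate}
For every pair of inputs, the forced state has probability at least
$\frac132^{-Lb}$ under $W$. Let $\tilde\epsilon_n$ be the error probability of the
given decoder when $(\bm U_{1,r_1},\bm U_{2,r_2})$ is sent over any one of these
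channels. Then
\begin{equation}
\epsilon_n\ge2^{-n(L(r_1+r_2)+2)}\bigl(\tfrac132^{-Lb}\bigr)^{n'}\tilde\epsilon_n
=2^{-n(LT+2+\log3)+o(n)}\,\tilde\epsilon_n .
\end{equation}
Hence $\tilde\epsilon_n\to0$, and Fano's inequality applies to all three channels.
Below, $n$ is so large that the terms vanishing with $n$ add up to at most $1$.

For channel (i), condition on the message of user~2. Each output letter is then
described by the headers and by $\ell_{s_1}+NL$ bits. Bounding the conditional
entropy of the output by the sum over positions gives
\begin{equation}
\ell_{r_1}-Lr_1\le K+\mathbb E\bigl[\ell_{s_1(\hat h_1(r_1))}\bigr]+NL+1 .
\end{equation}
By \eqref{eq:scales} and \eqref{eq:ineq}, this implies
\begin{equation}
\mathbb E\bigl[L^{N+2-s_1(\hat h_1(r_1))}\bigr]\le L^{N+2-r_1}+L^2\le2L^{N+2-r_1}.
\end{equation}
Channel (ii) gives the same bound for user~2. By Markov's inequality,
\begin{equation}
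\mathbb P\bigl[s_\nu(\hat h_\nu(r_\nu))<r_\nu\bigr]\le\frac2L,\qquad\nu=1,2.
\label{eq:badlevel}
\end{equation}

For channel (iii), let $p=\mathbb P[a(\hat h_1(r_1),\hat h_2(r_2))\le b]$. When
$a\le b$, an output letter contains at most $2M-\Delta_b$ payload bits. When $a>b$,
it contains at most $2M+2L\Delta_{b+1}=2M+2\Delta_b/L$ payload bits. The sum rate is
at least $2\ell_0-NL$, so
\begin{equation}
2M-2L^{N+2}-NL\le K+2M-p\Delta_b+\frac{2\Delta_b}{L}+1 .
\end{equation}
Using \eqref{eq:ineq} again,
\begin{equation}
p\le\frac2L+\frac{3L^{N+2}}{\Delta_b}\le\frac5L .\label{eq:badreward}
\end{equation}

By \eqref{eq:badlevel} and \eqref{eq:badreward}, the pair
$(\hat h_1(r_1),\hat h_2(r_2))$ fails to meet the target $T+1$ at $(r_1,r_2)$ with
probability at most $9/L$. There are at most $(N+1)^2$ points $(r_1,r_2)$, and
$L>9(N+1)^2$. Therefore some realization of the two maps meets the target at all of
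them. This contradicts the assumption that the game is classically bounded by $T$,
and \eqref{eq:conv} follows.

\section{Proof of Proposition \ref{prop:games}}
\label{app:games}

\subsection{Quantum and Non-Signalling Boxes}

Let $T=kg$ and $N=T+g-1$. We place a copy of the base game on every pair
$(I_1,I_2)$ of $(k+1)$-element subsets of $\{0,\dots,N\}$. In this copy, the
elements of $I_\nu$, in increasing order, stand for the questions $0,\dots,k$ of
player $\nu$.

A header consists of a level in $\{0,\dots,N\}$ and one answer for each copy. Two
headers of levels $s_1,s_2$ are \emph{compatible} if, in every copy with
$s_1\in I_1$ and $s_2\in I_2$, their answers win on the questions $(s_1,s_2)$. The
reward is $\max\{N-s_1-s_2,0\}$ for compatible headers, and zero otherwise.

On input $r_\nu$, user $\nu$ takes the level $s_\nu=r_\nu$ and plays each copy with
a separate box from Sec.~\ref{sec:base}. It asks the question $r_\nu$ if
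$r_\nu\in I_\nu$, and a fixed question otherwise. The resulting box is
non-signalling for $k=1$ and quantum for $k=2$. Its headers are always compatible,
so it attains $N$.

Now suppose that two maps $h_1,h_2$ meet the target $T+1$ whenever $r_1+r_2\le T$,
and write $\lambda_\nu(r)=s_\nu(h_\nu(r))\ge r$. At each such point the reward is
positive. Hence the headers are compatible, and
\begin{equation}
\lambda_1(r_1)+\lambda_2(r_2)\le r_1+r_2+N-T-1=r_1+r_2+g-2 .\label{eq:step}
\end{equation}
Define $r_\nu^0=0$ and $r_\nu^{j+1}=\lambda_\nu(r_\nu^j)+1$ for $j<k$. Induction
with \eqref{eq:step} shows that these numbers are well defined and that
$r_1^j+r_2^j\le jg\le T$ for $j\le k$. Moreover,
\begin{equation}
r_\nu^j\le\lambda_\nu(r_\nu^j)<r_\nu^{j+1}\le\lambda_\nu(r_\nu^{j+1}),\qquad j<k.
\end{equation}
Thus $I_\nu=\{\lambda_\nu(r_\nu^j):0\le j\le k\}$ has $k+1$ elements, and
$r_1^i+r_2^j\le r_1^k+r_2^k\le T$ for all $i,j\le k$. All pairs
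$(h_1(r_1^i),h_2(r_2^j))$ are therefore compatible. Their answers in the copy
$(I_1,I_2)$ form a deterministic strategy that wins the base game on all questions.
No such strategy exists, so the game is classically bounded by $T$.

\subsection{One-Way and Two-Way Communication}

Let $N=3g$ and $\mathcal H_1=\mathcal H_2=\{0,1\}^2$. For $h=(\beta_1,\beta_2)$, set
$s_\nu(h)=g-1$ if $\beta_\nu=0$, and $s_\nu(h)=N$ if $\beta_\nu=1$. The reward is
$(3-\beta_1-\beta_2)g$ if both headers equal $(\beta_1,\beta_2)$, and zero if the
headers differ.

Let $\beta_\nu$ be the indicator of $r_\nu\ge g$. If the users exchange these bits
and both use $(\beta_1,\beta_2)$, they attain $3g$. If only user~1 sends its bit and
both use $(\beta_1,1)$, they attain $2g$.

Suppose that two maps meet the target $g+1$ at $(g,0)$, $(0,0)$ and $(0,g)$. The
three rewards are positive, so $h_1(g)=h_2(0)=h_1(0)=h_2(g)$. The level conditions
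force this common header to be $(1,1)$. The reward at $(0,0)$ is then $g$, which
misses the target. Hence the game is classically bounded by $g$.

\section{Proof of Proposition \ref{prop:upper}}
\label{app:upper}

We may assume that $\Ec<\infty$. Fix $t>\Ec$ and let $t_\nu=\min\{t,D_\nu\}$. Take a
sequence of assisted codes, indexed by the source length $m$, that achieves a finite
exponent $E$. We will prove
\begin{equation}
\Ec\ge\min\{t,\,E-t_1/k\},\label{eq:goal1}
\end{equation}
with $k=2$ for quantum codes and $k=1$ for one-way codes. For two-way codes we will
prove
\begin{equation}
\Ec\ge\min\{t,\,E-t_1-t_2\}.\label{eq:goal2}
\end{equation}
Since $t>\Ec$, the second term of each minimum is at most $\Ec$. Letting $t$
decrease to $\Ec$ then gives \eqref{eq:uone} and \eqref{eq:utwo}. It also gives
\eqref{eq:uq} and \eqref{eq:uns}, because non-signalling boxes are one-way, and the
quantum and non-signalling models are symmetric in the users.

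We need some standard estimates on types \cite[Ch.~2]{ck}. For $\theta\ge0$, let
\begin{equation}
R_\nu(\theta)=\max\{H(P):D(P\|P_{U_\nu})\le\theta\}>0 .
\end{equation}
Let $\mathcal S_\nu^n(\theta)$ be the set of sequences of length $n$ with empirical
entropy at most $R_\nu(\theta)$. Let $\mathcal T_\nu^m(\theta)$ be type classes of
length $m$ whose types converge to a maximizer. Then
\begin{align}
|\mathcal S_\nu^n(\theta)|&\le2^{nR_\nu(\theta)+o(n)},&
1-P_{U_\nu}^n(\mathcal S_\nu^n(\theta))&\le2^{-n\theta+o(n)},\label{eq:S}\\
|\mathcal T_\nu^m(\theta)|&\ge2^{mR_\nu(\theta)-o(m)},&
P_{U_\nu}^m(\mathcal T_\nu^m(\theta))&\ge2^{-m\theta-o(m)}.\label{eq:T}
\end{align}
The set $\mathcal S_\nu^n(D_\nu)$ contains all sequences. Thus, for either value of
$t_\nu$,
\begin{equation}
1-P_{U_\nu}^n(\mathcal S_\nu^n(t_\nu))\le2^{-nt+o(n)}.\label{eq:discard}
\end{equation}

\subsection{Quantum and One-Way Codes}

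Let $\theta_j=jt_1/k$ for $j=0,\dots,k$, and let $\Lambda_m=2^{o(m)}$ be given by
Lemma~\ref{lem:dom} in Appendix~\ref{app:lemmas}. For a given $n$, let $m$ be the
least integer $m\ge n$ such that
\begin{equation}
|\mathcal T_1^m(\theta_j)|\ge3\Lambda_m|\mathcal S_1^n(\theta_j)|,
\qquad j=1,\dots,k.\label{eq:m}
\end{equation}
By \eqref{eq:S} and \eqref{eq:T}, for each $\delta>0$ the integer
$\lceil(1+\delta)n\rceil$ satisfies \eqref{eq:m} when $n$ is large. Hence
$m/n\to1$.

Choose disjoint sets $\mathcal C_j\subseteq\mathcal T_1^m(\theta_j)$,
$j=1,\dots,k$, each containing at least a third of its type class. This is possible
because two type classes are either disjoint or equal, and in the latter case we
split the class in two. Lemma~\ref{lem:dom} provides subsets
$\mathcal C_j'\subseteq\mathcal C_j$ and stochastic encoders $f_1,f_2$. These
subsets satisfy
\begin{equation}
|\mathcal C_j'|\ge|\mathcal S_1^n(\theta_j)|,\qquad
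P_{U_1}^m(\mathcal C_j')\ge2^{-m\theta_j-o(m)}.
\end{equation}

Let $\mathcal B_1=\mathcal S_1^n(\theta_1)$ and, if $k=2$, let
$\mathcal B_2=\mathcal S_1^n(\theta_2)\setminus\mathcal S_1^n(\theta_1)$. By
\eqref{eq:S}, we have $P_{U_1}^n(\mathcal B_j)\le2^{-n\theta_{j-1}+o(n)}$. Draw
uniformly random injections $\pi_j:\mathcal B_j\to\mathcal C_j'$, and consider the
following code for messages of length $n$.
\begin{itemize}
\item If $\bm u_1\in\mathcal B_j$, user~1 applies $f_1$ to $\pi_j(\bm u_1)$. For any
other message it sends a fixed codeword.
\item User~2 appends $m-n$ independent letters drawn from $P_{U_2}$ to its message,
and applies $f_2$.
\item The receiver applies the decoder of the assisted code, inverts the injections
and deletes the appended letters.
\end{itemize}

For $\bm u_1\in\mathcal B_j$, the sequence $\pi_j(\bm u_1)$ is uniform on
$\mathcal C_j'$. This is also the law of the source conditioned on $\mathcal C_j'$,
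since this set lies in one type class. By \eqref{eq:dom}, the error probability
given $\bm u_1$ is at most
\begin{equation}
\frac{\Lambda_m\epsilon_m}{P_{U_1}^m(\mathcal C_j')}\le2^{-n(E-\theta_j)+o(n)}.
\end{equation}
Together with \eqref{eq:discard}, this bounds the average error probability of the
new code by
\begin{equation}
2^{-nt+o(n)}+\sum_{j=1}^k2^{-n(\theta_{j-1}+E-\theta_j)+o(n)}.
\end{equation}
All the randomness in the code is independent of the messages and can be fixed at its
best value. The result is an unassisted code with $m+o(m)=n+o(n)$ channel uses.
Since $\theta_j-\theta_{j-1}=t_1/k$, we obtain \eqref{eq:goal1}.

\subsection{Two-Way Codes}

Let $m$ be the least integer $m\ge n$ such that
$|\mathcal T_\nu^m(t_\nu)|\ge S_m|\mathcal S_\nu^n(t_\nu)|$ for $\nu=1,2$. As
before, $m/n\to1$. Apply Lemma~\ref{lem:rect} to the sets
$\mathcal C_\nu=\mathcal T_\nu^m(t_\nu)$. Each user maps $\mathcal S_\nu^n(t_\nu)$
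into $\mathcal C_\nu'$ by an independent uniformly random injection, and then applies
the encoder given by the lemma. The receiver decodes and inverts the injections. By
\eqref{eq:discard}, the average error probability is at most
\begin{equation}
2^{-nt+o(n)}+
\frac{S_m^2\,\epsilon_m}{P_{U_1}^m(\mathcal C_1')P_{U_2}^m(\mathcal C_2')}
\le2^{-nt+o(n)}+2^{-n(E-t_1-t_2)+o(n)}.
\end{equation}
Fixing the best pair of injections proves \eqref{eq:goal2}.

\section{}
\label{app:lemmas}

This appendix contains the two lemmas that remove the assistance. The quantum part
of the first is a quantitative version of the argument in \cite[Th.~1]{gisin}.

\begin{lemma}
\label{lem:dom}
Consider a sequence of one-way codes with $k=1$, or of quantum codes with $k=2$.
There are numbers $\Lambda_m\ge1$ with $\log\Lambda_m=o(m)$ and the following
property. For any disjoint nonempty sets
$\mathcal C_1,\dots,\mathcal C_k\subseteq\mathcal U_1^m$, there exist subsets
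$\mathcal C_j'\subseteq\mathcal C_j$ with
$|\mathcal C_j'|\ge|\mathcal C_j|/\Lambda_m$, and conditional distributions
$f_1,f_2$, such that
\begin{equation}
f_1(\bm x_1|\bm u_1)f_2(\bm x_2|\bm u_2)
\le\Lambda_m\Phi(\bm x_1,\bm x_2|\bm u_1,\bm u_2)\label{eq:dom}
\end{equation}
for all $\bm u_1\in\bigcup_j\mathcal C_j'$ and all $\bm u_2,\bm x_1,\bm x_2$.
\end{lemma}
\begin{IEEEproof}
For codes that use a box, write $S=S_m$ and let $\mathcal C_j'$ be the largest
intersection of $\mathcal C_j$ with a class. Then
$|\mathcal C_j'|\ge|\mathcal C_j|/S$.

\emph{One-way boxes.} Let $i$ be the class of $\mathcal C_1'$. Given $i$, some output
$z$ of user~1 has probability at least $1/S$, whatever the value of $i_2$. For each
$i_2$, there is then an output $w(i_2)$ with $\Gamma(z,w(i_2)|i,i_2)\ge S^{-2}$. The
deterministic encoders $\bm x_1(\bm u_1,z)$ and $\bm x_2(\bm u_2,w(i_2))$ satisfy
\eqref{eq:dom} with $\Lambda_m=S^2$.

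\emph{Quantum boxes.} Let $i$ and $i'$ be the classes of $\mathcal C_1'$ and
$\mathcal C_2'$. With the notation of \eqref{eq:qbox}, the complex numbers
$\langle\psi,(A^i_zA^{i'}_{z'}\otimes I)\psi\rangle$ add up to one over $(z,z')$. Fix
a pair $(z,z')$ for which the modulus is at least $S^{-2}$. For each $i_2$, since
$\sum_wB_w^{i_2}=I$, there is an output $w=w(i_2)$ such that
\begin{align}
S^{-6}&\le\bigl|\langle\psi,(A^i_zA^{i'}_{z'}\otimes B^{i_2}_w)\psi\rangle\bigr|^2
\nonumber\\
&\le\bigl\langle\psi,((A^i_z)^2\otimes B^{i_2}_w)\psi\bigr\rangle\,
\bigl\langle\psi,((A^{i'}_{z'})^2\otimes B^{i_2}_w)\psi\bigr\rangle\nonumber\\
&\le\Gamma(z,w|i,i_2)\,\Gamma(z',w|i',i_2).
\end{align}
The second step is the Cauchy--Schwarz inequality, and the third uses $A^2\le A$ for
$0\le A\le I$. Each of the last two factors is therefore at least $S^{-6}$. Let
user~1 encode with $z$ on $\mathcal C_1'$ and with $z'$ on $\mathcal C_2'$, and let
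user~2 encode with $w(i_2)$. This gives \eqref{eq:dom} with $\Lambda_m=S^6$.

\emph{States of local dimension $d$.} Refine all measurements into rank-one
operators, so that each codeword is a function of the message and the refined
outcome. It suffices to prove \eqref{eq:dom} for the refined outcomes. Put
$\alpha=1/(2d)$ and $\eta=\alpha/(4d)$. By the usual volume bound, the unit sphere of
$\mathbb C^d$ can be partitioned into $C\le(5/\eta)^{2d}$ cells of diameter at most
$\eta$. Put $\mu=\alpha/(2C^2)$.

An outcome of user~1 leaves the system of user~2 in a pure state, described by a
unit vector $\phi$. For every message of user~1, the mean of $\phi\phi^\dagger$ is
the reduced state $\varrho$ of user~2. Let $\phi_1,\phi_2$ be independent random
vectors obtained in this way from uniform messages in $\mathcal C_1$ and
$\mathcal C_2$. Then
\begin{equation}
\mathbb E\,|\langle\phi_1,\phi_2\rangle|^2=\operatorname{tr}\varrho^2\ge2\alpha ,
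\end{equation}
so $|\langle\phi_1,\phi_2\rangle|\ge\alpha$ with probability at least $\alpha$. Some
pair of cells $(\Omega_1,\Omega_2)$ carries a part of this event of probability at
least $2\mu$. Hence $\mathbb P[\phi_j\in\Omega_j]\ge2\mu$ for $j=1,2$, and there are
vectors $\xi_j\in\Omega_j$ with $|\langle\xi_1,\xi_2\rangle|\ge\alpha$.

Let $\mathcal C_j'$ consist of the messages in $\mathcal C_j$ for which
$\phi\in\Omega_j$ has probability at least $\mu$. Then
$|\mathcal C_j'|\ge\mu|\mathcal C_j|$. For such a message, $f_1$ draws the outcome
from its true law conditioned on $\phi\in\Omega_j$. This multiplies the probability
of any outcome by at most $1/\mu$.

For a message of user~2, write its measurement as $\{c_we_we_w^\dagger\}_w$, with
unit vectors $e_w$ and positive weights $c_w$ that add up to $d$. We have
\begin{equation}
\alpha\le|\langle\xi_1,\xi_2\rangle|
\le\sum_wc_w\,|\langle\xi_1,e_w\rangle|\,|\langle e_w,\xi_2\rangle| .
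\end{equation}
Let $\mathcal G$ be the set of outcomes for which both inner products have modulus
at least $2\eta$. The other outcomes contribute at most $2\eta d=\alpha/2$ to the
sum, so $\sum_{w\in\mathcal G}c_w\ge\alpha/2$. Let $f_2$ draw $w\in\mathcal G$ with
probability proportional to $c_w$; this probability is at most $2c_w/\alpha$. On the
other hand, given any $\phi\in\Omega_1\cup\Omega_2$, the true probability of
$w\in\mathcal G$ is $c_w|\langle e_w,\phi\rangle|^2\ge c_w\eta^2$. Thus
\eqref{eq:dom} holds with $\Lambda_m=2/(\alpha\mu\eta^2)\ge1/\mu$. Finally,
$\log\Lambda_m=O(d\log(2d))=o(m)$.
\end{IEEEproof}

\begin{lemma}
\label{lem:rect}
For a two-way code and nonempty sets $\mathcal C_\nu\subseteq\mathcal U_\nu^m$,
$\nu=1,2$, there exist subsets $\mathcal C_\nu'\subseteq\mathcal C_\nu$ with
$|\mathcal C_\nu'|\ge|\mathcal C_\nu|/S_m$, and deterministic encoders
$\bm x_\nu(\bm u_\nu)$, such that
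\begin{equation}
\Phi\bigl(\bm x_1(\bm u_1),\bm x_2(\bm u_2)\,\big|\,\bm u_1,\bm u_2\bigr)\ge S_m^{-2}
\qquad\text{on }\mathcal C_1'\times\mathcal C_2'.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a box, take the largest intersection of each $\mathcal C_\nu$ with a class, and
encode with the most likely pair of outputs for these two classes. For a conference,
the pairs of messages that produce a given transcript form a product set. One of
these sets contains at least a fraction $1/S_m$ of $\mathcal C_1\times\mathcal C_2$,
so each of its sides contains at least this fraction of the corresponding
$\mathcal C_\nu$. On this set, each codeword depends only on the message of its own
user.
\end{IEEEproof}

\end{document}
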